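# On the Transcendence of the Failure Set of the Gradient Flow for Single Hidden-Layer Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient flow of a linear network with one hidden layer reaches a global minimum from almost every initialization. With one input and one output, the exceptional initializations form a linear subspace, which can be read from the linearization at the origin. We ask which equations they satisfy when there are $n$ inputs, $m$ outputs and $k\ge n,m$ hidden neurons. For a target of full rank and $n+m\ge3$, we show that a polynomial or entire function vanishes on the exceptional set if and only if it vanishes on an explicit cone of larger dimension, which does not depend on the target. In particular, the exceptional set is not semialgebraic, even near the origin. A nonzero polynomial whose nonvanishing guarantees convergence exists exactly when $k\ge n+m-1$. At the critical width, every such polynomial is a multiple of the determinant of the imbalance matrix.

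## I. Introduction

Linear networks with one hidden layer are among the simplest overparameterized models with a nonconvex training problem. Their loss has no spurious local minima [2], every solution of the gradient flow converges, and almost every solution converges to a global minimum [3], [4]. These results show that the remaining initializations, which we call the *failure set*, have measure zero, but they do not locate them. The location matters because convergence times and disturbance margins degenerate there.

For one input, one output and a positive target, de Oliveira, Siami and Sontag [1] prove that training fails exactly when the two weight vectors satisfy $P+Q=0$. This is the stable eigenspace at the origin, and their input-to-state stability (ISS) estimates are built on the distance to it. They close by suggesting that the linearization at the origin may also predict the behavior of the matrix case. Their criterion was extended to other scalar costs in [5].

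Other exact descriptions need special structure. Kunin et al. [6] solve the flow for one hidden neuron and one output, and find an algebraic separating surface. Closed-form solutions are also known when the conserved *imbalance* $P^\top P-Q^\top Q$ is zero or a multiple of the identity [7], [8].

For general initializations there are sufficient conditions. Min, Tarmoun, Vidal and Mallada [9] prove exponential convergence when the imbalance has $n$ positive or $m$ negative eigenvalues. If $k\ge n+m-1$, this holds outside the zero set of a polynomial. Recent guarantees in terms of the initial second-moment matrix, or the rank of the stacked weights, appear in [10] and [11, Prop. 29]. The imbalance accounts for all conservation laws that hold for every dataset [12]. That leaves open whether a test adapted to one fixed target can do better, as the test of [1] does.

In this paper we determine all polynomial, and all entire, equations satisfied by the failure set of a fixed full-rank target. Outside the setting of [1], they are exactly the equations that hold wherever the eigenvalue condition of [9] fails (Theorem 1). Knowing the target therefore yields no further equation. We deduce that no finite system of polynomial equations and inequalities decides convergence (Theorem 2), and that $n+m-1$ is the least width at which a nontrivial polynomial certificate exists (Theorem 3).

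The proof embeds the stable line of [1] in a larger network and solves the linearization along it in hypergeometric functions. Passing to lowest-order terms along a particular solution, and then continuing into the complex domain, is an idea from the nonintegrability theory of Ziglin [13] and Morales-Ruiz and Ramis [14].

## II. Motivation and Formulation

### A. Preliminary Definitions

We write $e_1$ for the first coordinate vector, $\|\cdot\|$ for the Euclidean or Frobenius norm (real or complex), $\|\cdot\|_*$ for the nuclear norm, and $[P;Q]$ for vertical stacking. A scalar added to a square matrix denotes a multiple of the identity.

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. Such a set has the same Hausdorff dimension as its Zariski closure [15, §2.8].

The hypergeometric series ${}_{\ell+1}F_\ell(a;b;\zeta)$ has constant term $1$, and the ratio of its coefficients of $\zeta^{j+1}$ and $\zeta^j$ is $\prod_l(j+a_l)/\big((j+1)\prod_l(j+b_l)\big)$. Suppose that all parameters are positive and that no two $a_l$ differ by an integer. The series converges for $|\zeta|<1$, and its continuation along the negative axis equals, for $\zeta<-1$,

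$$
\sum_j\Big(\prod_{l\ne j}\frac{\Gamma(a_l-a_j)}{\Gamma(a_l)}\prod_l\frac{\Gamma(b_l)}{\Gamma(b_l-a_j)}\Big)(-\zeta)^{-a_j}H_j(1/\zeta), \tag{1}
$$

where each $H_j$ is holomorphic and $H_j(0)=1$ [16, Eq. 16.8.8]. The $j$-th term is nonzero unless some $b_l-a_j$ is a nonpositive integer.

### B. The Gradient Flow Dynamics

Let $Y\in\mathbb R^{n\times m}$, $P\in\mathbb R^{n\times k}$, $Q\in\mathbb R^{m\times k}$ and $Z=[P;Q]$. As in [1] we assume $k\ge n,m$, and after transposing we take $n\ge m$. The gradient flow of $\frac12\|Y-PQ^\top\|^2$ is

$$
\dot P=EQ,\qquad \dot Q=E^\top P,\qquad E=Y-PQ^\top. \tag{2}
$$

Every solution exists for all $t\ge0$ and converges to an equilibrium [3], [4]. An equilibrium is *spurious* if it lies outside the target set $\{E=0\}$. At such a point $EQ=0$ and $E^\top P=0$, so $\operatorname{rank}P<n$ and $\operatorname{rank}Q<m$.

The failure set $\mathcal F_Y$ consists of the initializations whose limit is spurious. A *certificate* is a function $F$ that vanishes on $\mathcal F_Y$, so that $F(Z(0))\ne0$ guarantees convergence to the target set. The usual saddle-avoidance argument bounds the size of $\mathcal F_Y$.

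**Lemma 1.** *The set $\mathcal F_Y$ lies in a countable union of $C^1$ submanifolds of codimension at least $k-m+1$.*

*Proof.* At a spurious equilibrium choose unit vectors with $u^\top Ev=\sigma>0$. For $a\in\ker Q$, the second derivative of the loss in the direction $(ua^\top,\varepsilon va^\top)$ is

$$
\varepsilon^2\|Pa\|^2-2\varepsilon\sigma\|a\|^2.
$$

For small $\varepsilon>0$ this is negative definite on $\ker Q$, which has dimension at least $k-m+1$.

By the center-stable manifold theorem [17, Thm. III.7], the solutions that remain in some neighborhood of the equilibrium lie on a $C^1$ disc of at least this codimension. Countably many such neighborhoods cover the spurious equilibria. The preimages of their discs under the integer-time maps of (2) cover $\mathcal F_Y$. ∎

### C. The Imbalance as a Candidate Certificate

Let $J=\operatorname{diag}(I_n,-I_m)$. The imbalance $D=Z^\top JZ=P^\top P-Q^\top Q$ is constant along (2). A matrix analogue of the condition $P+Q=0$ defines the cone

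$$
\mathcal N=\{Z:\ P^\top u+Q^\top v=0\text{ for some unit vectors }u,v\}.
$$

Let $\mathcal M$ be the set of triples $(Z,u,v)$ satisfying this condition, with $v=1$ if $m=1$, and let $\pi(Z,u,v)=Z$. Then $\pi(\mathcal M)=\mathcal N$. The set $\mathcal M$ is an analytic vector bundle over a sphere or a product of two spheres, and it is connected if $n\ge2$.

The first two parts of the next statement restate the criterion of [9].

**Proposition 1.**

1. *$Z\in\mathcal N$ if and only if $D$ has fewer than $n$ positive and fewer than $m$ negative eigenvalues.*
2. *$\mathcal F_Y\subseteq\mathcal N$ for every $Y$.*
3. *$\mathcal N$ is semialgebraic, of codimension $\max\{0,k-n-m+2\}$.*

*Proof.* The column space of $Z$ is the $J$-orthogonal complement of $J\ker Z^\top$. If $Z\in\mathcal N$, the latter contains a nonzero $J$-null vector. The complement of that vector has $n-1$ positive and $m-1$ negative directions, which bounds the inertia of $D$. If $Z\notin\mathcal N$, then $J\ker Z^\top$ is zero or definite, so its complement has $n$ positive or $m$ negative directions. This proves 1).

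Part 2) follows from 1), conservation of $D$, and the rank bounds at a spurious equilibrium.

For 3), $\mathcal N$ is the projection of an algebraic set, so it is semialgebraic and its dimension is the maximal rank of $d\pi$. A vector $(\delta P,\delta Q)$ is in the range of $d\pi$ exactly when $\delta P^\top u+\delta Q^\top v$ belongs to

$$
\{P^\top a+Q^\top b:\ a\perp u,\ b\perp v\}\subseteq\mathbb R^k.
$$

This subspace has dimension at most $\min\{k,n+m-2\}$. Equality holds when $u=e_1$, $v=e_1$, the first rows of $P$ and $Q$ vanish, and the other rows are generic. ∎

For $n\ge2$, the cone $\mathcal N$ thus has strictly larger dimension than $\mathcal F_Y$. Our question is whether any equation tells them apart.

## III. The Vector Case Inside a Larger Network

In this section $n\ge2$, $r=\operatorname{rank}Y\ge1$ and $k\ge n+m-r$. For a target of full rank, the last condition is just $k\ge n$. Orthogonal changes of the rows of $P$ and $Q$, and rescalings of $Z$ and $t$, preserve $\mathcal N$. We may therefore take $Y$ rectangular diagonal, with nonzero entries

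$$
1=\sigma_1\le\sigma_2\le\dots\le\sigma_r.
$$

### A. The Lifted Dynamics

We extend (2) by

$$
\dot u=-Ev+(u^\top Ev)u,\qquad \dot v=-E^\top u+(u^\top Ev)v. \tag{3}
$$

Unit vectors remain unit vectors, and the derivative of $P^\top u+Q^\top v$ is $(u^\top Ev)(P^\top u+Q^\top v)$. Hence (2)–(3) is an analytic system on $\mathcal M$.

A *symmetry* is a map $(P,Q,u,v)\mapsto(\Psi P,\Phi Q,\Psi u,\Phi v)$ with $\Psi,\Phi$ orthogonal and $\Psi Y\Phi^\top=Y$. Symmetries preserve the system, the norm and $\mathcal F_Y$.

Let $P',Q',u',v'$ be obtained by deleting first rows, and $Y'$ by deleting the first row and column. Near $u=e_1$, $v=e_1$ we use $(P',Q,u',v')$ as a chart on $\mathcal M$, solving the constraint for the first row of $P$.

Divide the $\nu=n+m-2$ rows of $[P';Q']$ into *blocks*. For $2\le j\le r$, row $j$ of $P$ and row $j$ of $Q$ form a *pair*. Each remaining row is a *single*. There are $n+m-r-1\le k-1$ blocks, so each can be given its own column of a matrix

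$$
C=[P_0;Q_0]\in\mathbb R^{\nu\times(k-1)}.
$$

Row $i$ of $C$ has one nonzero entry $c_i>0$, in the column of its block. We write $c=p$ for the entry of a single and $c=(p,q)^\top$ for the entries of a pair, and we require $pq=\sigma_j$. Then $P_0Q_0^\top=Y'$. We also require that

$$
1,c_1^2,\dots,c_\nu^2\ \text{ be linearly independent over }\mathbb Q. \tag{4}
$$

This holds for almost every choice of the numbers $p$, because the constant $1$ and the functions $p^2$ and $\sigma_j^2/p^2$ of the different blocks are linearly independent.

Our reference solution $\gamma(x(t))$, with $x>0$, is

$$
P=\operatorname{diag}(x,P_0),\quad Q=\operatorname{diag}(-x,Q_0),\quad u=e_1,\quad v=e_1,\quad \dot x=-gx,
$$

where $g=1+x^2$. Along it $E=\operatorname{diag}(g,0)$. The first neuron moves along the stable line of [1], and the others are at rest. The solution converges exponentially to the point $z_*=\gamma(0)$ of

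$$
\mathcal E=\{u=e_1,\ v=e_1,\ e_1^\top P=e_1^\top Q=0,\ P'Q'^\top=Y'\}.
$$

The points of $\mathcal E$ are equilibria with $E\ne0$. Since $P_0$ has full row rank, $\mathcal E$ is an analytic manifold near $z_*$.

### B. Linearization Around the Reference Solution

A tangent vector to $\mathcal M$ at $\gamma(x)$ has the form

$$
\delta P=\begin{bmatrix}\theta&\alpha^\top\\ \phi&\delta P_0\end{bmatrix},\quad
\delta Q=\begin{bmatrix}-\theta&\beta^\top\\ \psi&\delta Q_0\end{bmatrix},\quad
[\delta u';\delta v']=-\eta,
$$

subject to $\alpha+\beta=C^\top\eta$. Define $h=[h_P;h_Q]$ by

$$
gh_P=x\phi-P_0\beta,\qquad gh_Q=-x\psi-Q_0\alpha. \tag{5}
$$

Put $\delta C=[\delta P_0;\delta Q_0]$. For $x\ne0$, the quantities $(\theta,\beta,\delta C,\eta,h)$ are linear coordinates on the tangent space, related to those of the chart by a change rational in $x$. Finally, let $S=\operatorname{diag}(c_i^2)$ and $\Lambda\,\delta C=\delta P_0Q_0^\top+P_0\delta Q_0^\top$.

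**Lemma 2.** *Solutions of the linearization along $\gamma$ satisfy the closed system*

$$
\dot\eta=g(\eta+h),\qquad \dot h=-CC^\top\eta-(1+S)h. \tag{6}
$$

*If $(\eta,h)\to0$ exponentially, then the whole variation converges exponentially to a vector of $T_{z_*}\mathcal E$.*

*Proof.* By (5),

$$
\delta E=\begin{bmatrix}2x\theta&gh_Q^\top\\ gh_P&-\Lambda\,\delta C\end{bmatrix}.
$$

Linearizing (3) gives the first equation of (6). Linearizing (2) gives

$$
\begin{aligned}
\dot\alpha&=g(\beta+Q_0^\top h_Q),&\dot\phi&=-xgh_P,&\dot\theta&=-(1+3x^2)\theta,\\
\dot\beta&=g(\alpha+P_0^\top h_P),&\dot\psi&=xgh_Q,&\tfrac{d}{dt}\delta C&=-\Lambda^*\Lambda\,\delta C.
\end{aligned}
$$

Differentiate the first identity in (5), use $\dot g=-2x^2g$, and divide by $g$. The result is

$$
\dot h_P-2x^2h_P=-x\phi-x^2h_P-P_0\alpha-P_0P_0^\top h_P.
$$

Substituting $x\phi=gh_P+P_0\beta$ gives $\dot h_P=-P_0C^\top\eta-(1+P_0P_0^\top)h_P$. The same calculation applies to $h_Q$, which proves (6).

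The space $T_{z_*}\mathcal E$ is given by $\theta=0$, $\beta=0$, $\eta=0$ and $\Lambda\,\delta C=0$. Always $\theta\to0$, and $\delta C$ converges to a point of $\ker\Lambda$. If $(\eta,h)\to0$ exponentially, then $\phi$ and $\psi$ converge, and $\beta\to0$ because

$$
\dot\beta=-g\beta+g(C^\top\eta+P_0^\top h_P).
$$

All these convergences are exponential. ∎

### C. Solution of the Linearized Dynamics

System (6) decouples over the blocks. Within a block, where we keep the symbols $\eta,h,S$, the matrix $CC^\top$ is $cc^\top$. The limiting system, with $g=1$, has characteristic polynomial $\det A(s)$, where

$$
A(s)=(s-1)(s+1+S)+cc^\top.
$$

For a single, $\det A(s)=s^2+p^2s-1$. It has one negative root and one positive root $s_*$. For a pair,

$$
\det A(s)=(s^2-1)\big((s+p^2)(s+q^2)-1\big).
$$

The last factor has roots $s_-<s_+\le0$, and $s_+=0$ exactly when $pq=1$.

Introduce $\zeta=x^2/(1+x^2)$, so that $\dot\zeta=-2\zeta$ and $g=1/(1-\zeta)$. The pairing $\lambda^\top\eta+\mu^\top h$ is constant whenever $(\lambda,\mu)$ solves the adjoint system

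$$
\dot\lambda=-g\lambda+cc^\top\mu,\qquad
\lambda=(1-\zeta)\Big((1+S)\mu+2\zeta\frac{d\mu}{d\zeta}\Big). \tag{7}
$$

**Lemma 3.** *For each block, (7) has a nonzero solution that tends to zero as $t\to\infty$. For a single it is given by*

$$
\mu=\zeta^{s_*/2}\,{}_2F_1\Big(1+\frac{s_*}2,\frac{1+s_*+p^2}2;\,1+s_*+\frac{p^2}2;\,\zeta\Big). \tag{8}
$$

*For a pair it satisfies $q\lambda_1-p\lambda_2=(p^2-q^2)x$ and*

$$
\mu_1=\frac q{\sqrt\zeta}\Big[{}_3F_2\Big(\frac12,\frac{p^2}2,1+\frac{q^2}2;\,\frac{1-s_+}2,\frac{1-s_-}2;\,\zeta\Big)-\frac1{\sqrt{1-\zeta}}\Big]. \tag{9}
$$

*Proof.* Substitute $\mu=\sum_s\mu^{(s)}\zeta^{s/2}$, where $s=s_0,s_0+2,\dots$ and $\mu^{(s_0-2)}=0$. The coefficients of $g\lambda$ are $(s+1+S)\mu^{(s)}$, and (7) becomes

$$
A(s)\mu^{(s)}=s(s-1+S)\mu^{(s-2)}. \tag{10}
$$

For a single take $s_0=s_*$. Since $A(s_*+2j)=2j(2j+2s_*+p^2)$, the recurrence gives (8).

For a pair we construct two solutions with $s_0=-1$. Put

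$$
\tilde c=(q,p)^\top,\qquad d(s)=\big(p(s+1+q^2),\ q(s+1+p^2)\big)^\top.
$$

Direct multiplication gives

$$
\begin{aligned}
A(s)\tilde c&=(s+1)(s-1+S)\tilde c,\\
A(s)d(s)&=(s+1)(s-s_+)(s-s_-)\,c,\\
(s+1+S)d(s)&=(s+1+p^2)(s+1+q^2)\,c.
\end{aligned}
$$

By the first identity, one solution is $\mu=\zeta^{-1/2}(1-\zeta)^{-1/2}\tilde c=(g/x)\tilde c$. For it, (7) gives $\lambda=x\tilde c+(pq/x)c$.

By the other two identities, $\mu^{(2j-1)}=y_j\,d(2j-1)$ solves (10) when

$$
y_0=\frac1{pq},\qquad
\frac{y_j}{y_{j-1}}=\frac{(2j-1)(2j-2+p^2)(2j-2+q^2)}{2j(2j-1-s_+)(2j-1-s_-)}.
$$

For this second solution $\lambda$ is parallel to $c$, and $\mu_1$ is the hypergeometric term of (9).

Both solutions begin with $\tilde c\,\zeta^{-1/2}$. The second minus the first is therefore $O(\zeta^{1/2})$, and it satisfies the stated formulas. It is nonzero because $p\ne q$ by (4). ∎

Let $\mathcal V(x)$ be the space of tangent vectors at $\gamma(x)$ that satisfy

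$$
\lambda^\top\eta+\mu^\top h=0\quad\text{in every block}, \tag{11}
$$

with $(\lambda,\mu)$ from Lemma 3.

**Lemma 4.** *Every vector of $\mathcal V(x)$ is the sum of an infinitesimal symmetry and a vector whose variation converges exponentially to a vector of $T_{z_*}\mathcal E$.*

*Proof.* Since $g\to1$, roughness of exponential dichotomies [18] gives as many independent exponentially decaying solutions in a block as $\det A$ has negative roots, counted with multiplicity. These span a hyperplane, except for a pair with $\sigma_j=1$.

In that case, rotating the $(1,j)$ coordinate planes of $\mathbb R^n$ and $\mathbb R^m$ together is a symmetry. Its generator gives the constant solution $\eta=-h=(1,1)^\top$ in this block and zero in the others. That solution completes the hyperplane.

All these solutions are bounded, so their constant pairing with $(\lambda,\mu)$ is zero. The hyperplane is therefore the one in (11), and Lemma 2 finishes the proof. ∎

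*Remark 1.* For $Y=(1,0)^\top$ and $k=2$, equation (11) reads

$$
\Big(1+p^2+\frac{2\zeta}{\mu}\frac{d\mu}{d\zeta}\Big)(\alpha+\beta)=p(p\beta-x\phi).
$$

As $p\to0$ it becomes $\alpha+\beta=0$, the condition of [1]. A single weight on an input that the target ignores is enough to bring in Gauss's function.

## IV. The General Case

We first show that the spaces $\mathcal V(x)$ satisfy no nontrivial equation that extends to $x=i$. The next lemma keeps the setting of Section III.

**Lemma 5.** *Let $G(x,\xi)$ be a polynomial in the tangent vector $\xi$, with coefficients meromorphic in a disc $|x|<\rho$, where $\rho>1$. If $G(x,\cdot)$ vanishes on $\mathcal V(x)$ for all small $x>0$, then $G=0$.*

*Proof.* Use the coordinates $(\theta,\beta,\delta C,\eta,h)$. In each block $B$ we solve (11) for one coordinate $y_B$, and distinguish one further coordinate $z_B$.

- For a single, take $y_B=h$, $z_B=\eta$ and $f_B=\lambda/\mu$.
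- For a pair, write $\eta=y_B(q,-p)^\top+y_B'c$. Take $z_B=h_1$ and $f_B=\mu_1/\big((p^2-q^2)x\big)$.

Then $\mathcal V(x)$ is a graph on which $y_B=-f_Bz_B$ plus a combination of the other free coordinates.

Suppose $G\ne0$. One at a time, set each $z_B$ to $-1$ and every other free coordinate to $0$. Before each substitution, divide $G$ by the highest power of the corresponding linear factor that divides it. The quotient still vanishes on the graph, by continuity, and it remains nonzero after the substitution. We obtain a nontrivial polynomial relation among the $f_B$, with coefficients meromorphic in $|x|<\rho$.

Continue this relation in $\zeta$ along a small upper half-circle, and then along the negative axis. Along this path $x$ stays in the unit disc, and near $\zeta=-\infty$ it equals $i(1-1/\zeta)^{-1/2}$. Let $\mathbb K$ be the field of germs at $\zeta=-\infty$ that are meromorphic functions of $(-\zeta)^{-1/2}$. The coefficients of the relation belong to $\mathbb K$, so the $f_B$ are algebraically dependent over $\mathbb K$.

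Put $\tau_l=(-\zeta)^{-c_l^2/2}$ for $1\le l\le\nu$. By (4), distinct monomials in the $\tau_l$, multiplied by nonzero elements of $\mathbb K$, have distinct orders of growth. Hence the $\tau_l$ are algebraically independent over $\mathbb K$. By (4) again, formula (1) applies to (8) and (9). It shows that $f_B$ is a rational function over $\mathbb K$ of the $\tau_l$ in its own block. We claim that $f_B\notin\mathbb K$.

For a single, the differences $b_1-a_j$ in (1) are $(s_*+p^2)/2$ and $(1+s_*)/2$, which are positive. Thus $\mu=\kappa_0+\kappa_1\tau$ with nonzero $\kappa_0,\kappa_1\in\mathbb K$. If $f_B\in\mathbb K$, then (7) puts the logarithmic derivative of $\mu$ in $\mathbb K$. Comparing the coefficients of $1$ and $\tau$ gives

$$
\frac{p^2}2=\frac{\zeta}{\kappa_1}\frac{d\kappa_1}{d\zeta}-\frac{\zeta}{\kappa_0}\frac{d\kappa_0}{d\zeta}.
$$

The right side tends to an element of $\frac12\mathbb Z$, contradicting (4).

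For a pair, it suffices to show that the term of (1) with $a_j=p^2/2$ is nonzero. Otherwise one of the numbers $(1-s_\pm-p^2)/2$ is an integer. Then $N=s_\pm+p^2$ is an integer with $N(N+q^2-p^2)=1$. This makes $q^2-p^2$ rational, again contradicting (4).

The $f_B$ are therefore nonconstant rational functions of disjoint sets of independent variables. They are algebraically independent over $\mathbb K$, a contradiction. ∎

We can now prove the main result. The radius $\sqrt{2\|Y\|_*}$ in its statement is the distance from the origin to the target set.

**Theorem 1.** *Let $n\ge2$, $r=\operatorname{rank}Y\ge1$ and $k\ge n+m-r$. Let $F$ be holomorphic on the complex ball $\mathcal B=\{\|Z\|<R\}$, where $R>\sqrt{2\|Y\|_*}$. Let $O\subset\mathcal B$ be any real open ball centered at the origin. The following are equivalent:*

1. *$F$ vanishes on $\mathcal F_Y\cap O$;*
2. *$F$ vanishes on $\mathcal N\cap\mathcal B$.*

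*In particular, $\mathcal F_Y\cap O$ and $\mathcal N$ have the same Zariski closure, and an entire certificate for $Y$ is a certificate for every target.*

*Proof.* Proposition 1 gives 2) $\Rightarrow$ 1). Assume 1), and normalize $Y$ as in Section III.

*Step 1: choice of the reference solution.* Choose $C$ satisfying (4), with the entries of the singles and the differences $|p^2-q^2|$ of the pairs small. As these tend to zero, $2+\|C\|^2\to2\|Y\|_*$. We can therefore assume

$$
2+\|C\|^2<R^2. \tag{12}
$$

In $z_*$, replace each pair $(p,q)$ by smaller positive numbers $(\hat p,\hat q)$ with $\hat p^2-\hat q^2=p^2-q^2$. For $C$ chosen as above, we can make the resulting point project into $O$.

The solution $\hat z(t)$ from this point keeps its block pattern, and its singles are constant. Each pair conserves $\hat p^2-\hat q^2$ and satisfies

$$
\tfrac d{dt}(\sigma_j-\hat p\hat q)=-(\hat p^2+\hat q^2)(\sigma_j-\hat p\hat q).
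$$

Its entries increase to $(p,q)$. Thus $\hat z(t)\to z_*$ exponentially, and $\pi\hat z(t)$ stays in $\mathcal B$.

*Step 2: an analytic family of failing solutions.* Let $f$ be the vector field (2)–(3) in our chart. Fix $\omega>0$ smaller than the convergence rates of $\gamma$, of $\hat z$ and of the variations in Lemma 4. Choose it so that no eigenvalue of $df(z_*)$ has real part $-\omega$.

Let $X^0$ be the Banach space of continuous functions $w$ on $[0,\infty)$ with $\sup_t e^{\omega t}\|w(t)\|<\infty$, and let $X^1=\{w:w,\dot w\in X^0\}$. Near $(z_*,0)$ define

$$
\Theta:\mathcal E\times X^1\to X^0,\qquad \Theta(z,w)=\dot w-f(z+w).
$$

This map is analytic, since for $z\in\mathcal E$ the vector $f(z+w)$ is an analytic matrix function of $(z,w)$ times $w$. Its partial derivative at $(z_*,0)$ is $w\mapsto\dot w-df(z_*)w$. That operator is onto, by variation of constants, and has a finite-dimensional kernel.

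By the implicit function theorem, the zeros of $\Theta$ near $(z_*,0)$ form a connected analytic manifold $\mathcal W$, with tangent spaces $\ker d\Theta$. Put $\iota(z,w)=z+w(0)$. The solution from $\iota(z,w)$ converges to $z\in\mathcal E$. After shrinking $\mathcal W$, we therefore have $\pi\iota(\mathcal W)\subseteq\mathcal F_Y\cap\mathcal B$.

Sufficiently late tails of $\gamma$ and $\hat z$ belong to $\mathcal W$. If a variation $\xi(t)$ from Lemma 4 converges to $\xi_\infty\in T_{z_*}\mathcal E$, then $(\xi_\infty,\xi-\xi_\infty)\in\ker d\Theta$. For small $x>0$, its value at $\gamma(x)$ is thus the velocity of a curve in $\iota(\mathcal W)$.

*Step 3: $F$ vanishes on this family.* Take $T$ such that the tail of $\hat z$ from time $T$ belongs to $\mathcal W$. The solutions given by nearby points of $\mathcal W$ can be continued backward for time $T$. Their projections stay in $\mathcal F_Y\cap\mathcal B$ and start in $O$.

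Along each of them $F$ is analytic in time and vanishes on an initial interval, so it vanishes throughout. Hence $F\circ\pi\circ\iota$ vanishes on an open subset of $\mathcal W$, and therefore on all of $\mathcal W$.

The same argument applies to $F$ composed with any symmetry. By Lemma 4, for small $x>0$ every $\xi\in\mathcal V(x)$ is then the velocity of a curve through $\gamma(x)$ on which $F\circ\pi$ vanishes.

*Step 4: lowest-order terms.* Suppose that 2) fails. Then $F\circ\pi$ is a nonzero analytic function on the connected manifold $\pi^{-1}(\mathcal B)$, so it has finite order of vanishing at every point. Let $N$ be its least order along $\{\gamma(x):0<x<1\}$. Let $G(x,\xi)$ be its homogeneous Taylor term of degree $N$ at $\gamma(x)$, computed in the chart.

Then $G\ne0$. For complex $x$ we have $\|\pi\gamma(x)\|^2=2|x|^2+\|C\|^2$. By (12), the coefficients of $G$ are holomorphic in a disc of radius greater than $1$.

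Along a curve from Step 3, with parameter $\varepsilon$ and velocity $\xi$,

$$
0=F\circ\pi=\varepsilon^NG(x,\xi)+o(\varepsilon^N).
$$

So $G(x,\cdot)$ vanishes on $\mathcal V(x)$ for all small $x>0$, contradicting Lemma 5. ∎

The first consequence covers every target and all dimensions $k\ge n\ge m$.

**Theorem 2.** *The set $\mathcal F_Y$ is semialgebraic if and only if $Y=0$ or $n=m=1$. In every other case, $\mathcal F_Y\cap O$ is not semialgebraic for any open ball $O$ centered at the origin.*

*Proof.* If $Y=0$, an equilibrium satisfies $0=EQP^\top=-EE^\top$, so $\mathcal F_Y$ is empty. If $n=m=1$ and $Y\ne0$, then $\mathcal F_Y=\{P+\operatorname{sign}(Y)Q=0\}$ by [1, Prop. 1].

Now let $n\ge2$, and let $Y$ be diagonal of rank $r\ge1$. The subspace on which the last $m-r$ rows of $Q$ vanish is invariant. On it, (2) is the flow for a full-rank $n\times r$ target. Intersection with a subspace preserves semialgebraicity, so we may assume $r=m$.

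If $\mathcal F_Y\cap O$ were semialgebraic, Lemma 1 would give its Zariski closure codimension at least $k-m+1$. By Theorem 1 and Proposition 1, that codimension is $\max\{0,k-n-m+2\}$, which is smaller. ∎

*Remark 2.* A rank condition, or a system of polynomial inequalities, on the components of $Z$ in the eigenspaces at the origin defines a semialgebraic set. No such test decides convergence in the matrix case, however small the initialization. This rules out an exact algebraic form of the prediction suggested in [1].

**Theorem 3.** *Let $Y$ have full rank, and let $k\ge n\ge m$ with $n\ge2$.*

1. *If $k\le n+m-2$, the only entire certificate is zero. Moreover, every semialgebraic set of successful initializations omits a nonempty open subset of every ball centered at the origin.*
2. *If $k\ge n+m-1$, the minors of $D$ of order $n+m-1$ are certificates, and they are not all identically zero.*
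3. *If $k=n+m-1$, the polynomial certificates are exactly the multiples of $\det D$.*

*Proof.* In case 1), $\mathcal N$ has interior points, so the first claim follows from Theorem 1. The complement in $O$ of a semialgebraic set of successful initializations is semialgebraic and contains the Zariski dense set $\mathcal F_Y\cap O$. It therefore has full dimension, and so has interior points.

For 2), Proposition 1 gives $\operatorname{rank}D\le n+m-2$ on $\mathcal F_Y$. The rank is $n+m-1$ when the nonzero columns of $Z$ are $n+m-1$ distinct coordinate vectors.

For 3), let $\Delta_j$ be the minor of $Z$ obtained by deleting row $j$. The Cauchy–Binet formula gives

$$
\det D=(\det J)\sum_{j=1}^{n+m}J_{jj}\Delta_j^2. \tag{13}
$$

This polynomial is invariant under right multiplication of $Z$ by $SL_k(\mathbb C)$. That group is connected and has no nontrivial characters, so each irreducible factor is invariant too. By the first fundamental theorem of invariant theory, each factor is a polynomial in the $\Delta_j$. The $\Delta_j$ take arbitrary values, and a nondegenerate quadratic form in at least three variables is irreducible. Hence $\det D$ is irreducible over $\mathbb C$.

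By Theorem 1, a polynomial certificate vanishes together with $\det D$ on $\mathcal N$, which has codimension one. The two polynomials cannot be coprime, so $\det D$ divides the certificate. The converse follows from 2). ∎

*Remark 3.* For $n=m=k=1$, the form (13) has only two variables and factors as $(P+Q)(P-Q)$. The sign of the target selects one factor, which is the criterion of [1]. With a second input or output there is no factor to select.

*Remark 4.* The dissipation inequality of [1, Thm. 1] yields an ISS estimate once $\sigma_{\min}^2(P)+\sigma_{\min}^2(Q)$ is bounded below along a solution by some $b(Z(0))>0$. Both singular values vanish at spurious equilibria, so $\{b>0\}$ contains only successful initializations. If $k\le n+m-2$, Theorem 3 shows that no semialgebraic $b$ is positive almost everywhere, even without disturbances. This includes every square network with $k=n=m\ge2$ and an invertible target.

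## V. Conclusions and Future Works

We have described the polynomial and entire equations satisfied by the initializations from which a single hidden-layer linear network fails to train. For a full-rank target and more than one input or output, they are the equations of the cone $\mathcal N$. The imbalance criterion of [9] thus implies every such certificate, and the width $n+m-1$ from which it applies generically cannot be lowered by using the target.

Three questions remain open. For rank-deficient targets with $n\le k<n+m-r$, Theorem 2 applies, but we have not identified the Zariski closure. We do not know the least radius for which Theorem 1 holds. Finally, our results allow the linearization at the origin to predict the failure set approximately or up to homeomorphism, and a description of that kind could still be useful for robustness estimates.
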